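\documentclass{amsart}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Single Transferable Vote and Recurring Paradoxes of Involvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We add more and more copies of one ballot to a single transferable vote (STV) election and ask how often an involvement paradox can disappear and come back. We use the Scottish rules with exact arithmetic and a fixed tie-breaking order, and we allow partial ballots and any number of voters. With $n$ candidates and one seat, the worst case has order $\varphi^n$, where $\varphi$ is the golden ratio. With a fixed number $S\ge 2$ of seats, we add the ballots $S+1$ at a time to cancel the rounding of the quota. The worst case then has order $2^n n\log n$ for $S=2$, and order $S^n n$, up to a factor of $\log^* n$, for $S\ge 3$. When the ballots are added one at a time, the winner set can change infinitely often if and only if $S\ge 3$.
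\end{abstract}

\maketitle

\section{Introduction}

Suppose a long line of voters is waiting outside a polling station. They will all cast the same ballot, and your name is at the bottom of it. If the doors closed now you would lose. Under single transferable vote (STV) it may happen that you win if the first fifteen of them get in. Suppose you would lose again if twenty-five got in. Is that the end of the matter, or could the voters further back rescue you a second time? How many times?

The first rescue is a \emph{paradox of negative involvement}. McCune \cite{M} found this paradox in 99 Scottish elections, and for each one he recorded a ballot together with a range for the number of copies to be added. In one ward, for instance, any number from 483 to 4,329 works. In this article we ask how far such a set of numbers can be from a single range. For an election with $n$ candidates and one seat, the largest possible number of recurrences grows like the Fibonacci numbers. For a fixed number $S\ge2$ of seats, with voters admitted $S+1$ at a time, the base of the exponential growth is $S$. We find the exact order for $S=2$, and the order up to an iterated logarithm for $S\ge3$. We also give a three-seat election with four candidates and 35 original voters in which the winners never stop changing as single voters are admitted. These are worst-case results for counts done in exact arithmetic. Our constructions use partial ballots, and the extremal ones use very large electorates.

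\section{Preliminaries}

We follow the notation of \cite{M}. There are $n$ candidates and $S<n$ seats. A \emph{ballot} is a strict ranking of a nonempty set of candidates. It is \emph{complete} if it ranks all of them and is a \emph{bullet vote} if it ranks only one. A \emph{profile} $P$ records how many voters cast each ballot. With $V$ voters the quota is
\[q=\left\lfloor \frac{V}{S+1}\right\rfloor+1.\]

At the start of the count every candidate is \emph{continuing}, and every ballot has weight 1 and is held by its first choice. A candidate's \emph{total} is the weight of the ballots she holds. To \emph{pass on} a ballot is to give it to its highest-ranked continuing candidate, or to discard it if there is none. The count repeatedly takes the first of the following steps which applies.

\begin{enumerate}
\item \emph{Election.} If some continuing candidates have totals of at least $q$, elect all of them.
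\item \emph{Transfer.} If some elected candidates still hold their ballots, take the one with the largest total $v$, multiply the weights of her ballots by $1-q/v$, and pass them on.
\item \emph{Elimination.} Eliminate the continuing candidate with the smallest total and pass on her ballots.
\end{enumerate}

The count stops when $S$ candidates have been elected, or when only $S$ have not been eliminated. These $S$ candidates form the winner set $W(P,S)$. Ties are broken by an arbitrary fixed order of the candidates. Apart from tie-breaking this is the Scottish method as described in \cite{M}; we do not truncate weights to five decimal places, as official counts do.

Given $P$ and a ballot $b$, let $P+tb$ be the profile obtained by adding $t$ copies of $b$, and write $W_t=W(P+tb,S)$. From now on $V$ is the number of voters in $P$. There is a paradox of \emph{negative involvement} when adding copies of a complete ballot turns its last choice from a loser into a winner. There is a paradox of \emph{positive involvement} when adding copies of a ballot turns its first choice from a winner into a loser.

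For one seat and three candidates, McCune and Wilson \cite{MW} showed that the values of $t$ which give a negative involvement paradox form an interval, and they studied its length. Our first example shows that this fails with four candidates.

\begin{example}\label{ex-one}
Let $S=1$. Let $P$ consist of 50 ballots $A\succ B$, together with 60, 80, and 100 bullet votes for $B$, $C$, and $L$, respectively. Table \ref{tab-one} shows the effect of adding $t$ ballots of the form $A\succ B\succ C\succ L$. Candidate $L$ is rescued twice.

\begin{table}[htb]
\centering
\begin{tabular}{l|c|c|c|c|c}
$t$ & 0--9 & 11--19 & 21--29 & 31--49 & $\ge 51$\\
\hline
First two eliminated & $A,C$ & $B,A$ & $B,A$ & $B,C$ & $B,C$\\
Winner & $B$ & $L$ & $C$ & $L$ & $A$
\end{tabular}
\caption{The counts in Example \ref{ex-one}, with eliminations continued even if a candidate has a majority. The omitted values of $t$ give ties.}
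\label{tab-one}
\end{table}
\end{example}

With more than one seat, the floor in the quota is a second source of recurrences.

\begin{example}\label{ex-two}
Let $S=2$ and let $h$ be a positive integer. Let $P$ consist of $27h$ ballots $A\succ L$, $26h-1$ bullet votes for $B$, and $22h-1$ bullet votes for $L$. The winners are $A$ and $B$. Add $t$ ballots $A\succ B\succ L$, and let $r$ be the remainder of $t+1$ modulo 3. The quota is $25h+(t+1-r)/3$, so $A$ is elected with a surplus of $(6h+2t-1+r)/3$. If $B$ is elected in the same step, which requires $t<3h$, then $L$ loses. Otherwise the lead of $L$ over $B$ after the transfer is
\[-4h+\frac{6h+2t-1+r}{3}\cdot\frac{27h-t}{27h+t}=\frac{(r-1)(27h-t)-2(t-9h)^2}{3(27h+t)}.\]
Apart from a tie at $t=9h$, candidate $L$ therefore wins exactly when $t\equiv1\pmod 3$ and $2(t-9h)^2<27h-t$. For $h=100$ these are the twenty isolated values $871,874,\dots,928$. As $h$ grows, the number of isolated values is unbounded.
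\end{example}

To obtain a bound in terms of $n$ and $S$, we must therefore set aside the effect of rounding. We do so by adding ballots in groups of $S+1$, each of which raises the quota by exactly one. We return to rounding in Section \ref{sec-never}.

\begin{definition}
Given $P$, $S$, and $b$, an integer $t\ge0$ is a \textbf{switch} if $W_t\ne W_{t+S+1}$. The switch is \textbf{negative} if $b$ is complete and its last choice lies in $W_{t+S+1}\setminus W_t$. It is \textbf{positive} if the first choice of $b$ lies in $W_t\setminus W_{t+S+1}$.
\end{definition}

Each negative or positive switch is an involvement paradox in the election $(P+tb,S)$. Let $R_S(n)$, $R_S^-(n)$, and $R_S^+(n)$ be the largest numbers of switches, negative switches, and positive switches over all $P$ and $b$ with $n$ candidates.

As far as we know, these quantities have not been studied. The worst-case analysis in \cite{M} measures how many seats change hands in one paradox. Miller \cite{Miller} illustrates the sensitivity of STV to small changes in the ballots, and Janson \cite{Janson} discusses drawbacks of rounding the quota. Tomlinson, Ugander, and Kleinberg \cite{TUK} describe the sequences of single winners which arise when a different parameter, the ballot length, is varied. The golden ratio appears in the running time of the single-winner manipulation algorithm of Conitzer, Sandholm, and Lang \cite{CSL}. There the added ballot varies and its weight is fixed, which is the reverse of our situation, but we share their observation that only two candidates are at risk in each round.

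\section{Worst-Case Scenarios}\label{sec-worst}

How far can Example \ref{ex-one} be pushed? Table \ref{tab-main} gives the answer. Throughout, implied constants may depend on $S$ only. We write $\varphi=(1+\sqrt5)/2$, $F_1=F_2=1,F_3=2,\dots$ for the Fibonacci numbers, and $\log^*$ for the iterated logarithm.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
Seats & $R_S(n)$ and $R_S^-(n)$ & $R_S^+(n)$\\
\hline
$S=1$ & $\Theta(\varphi^n)$ & $0$\\
$S=2$ & $\Theta(2^n n\log n)$ & $\Theta(2^n n)$\\
\hline
$S\ge3$ & \multicolumn{2}{c}{all three are $\Omega(S^n n)$ and $O(S^n n\log^* n)$}
\end{tabular}
\caption{The largest possible numbers of switches.}
\label{tab-main}
\end{table}

The entry $0$ is the known fact that single-winner STV has no paradoxes of positive involvement \cite{M}. Proposition \ref{prop-upper} gives upper bounds, and Propositions \ref{prop-single} and \ref{prop-multi} give constructions. The entry $\Theta(2^nn\log n)$ needs a finer argument in both directions, which we give in the appendix.

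The \emph{state} of a count which has not yet stopped is the list of steps taken so far, with each run of consecutive eliminations recorded as an unordered set. Such a run changes no weights and leaves every ballot with its highest-ranked continuing candidate. Hence the state determines who holds each ballot and which transfers that ballot has gone through. The \emph{favorite} is the highest-ranked continuing candidate on $b$, if there is one.

\begin{lemma}\label{lem-state}
Fix $P$, $b$, $S\ge2$, a state, and a residue class modulo $S+1$. Let $t$ increase through those members of the class whose counts reach the state. Then the step taken at that state changes $O(n)$ times if $S=2$, and $O(n\log^* n)$ times if $S\ge3$.
\end{lemma}

\begin{proof}
On the residue class, $q$ is an affine function of $t$. We claim that after $k$ transfers all ballot weights are polynomials in $t$ of degree at most $2^k-1$, divided by a common polynomial $\Delta$ of degree at most $2^k-1$ which is positive at the relevant values of $t$. If this holds for $k$, each total has the form $p/\Delta$ with $\deg p\le2^k$. The next transfer multiplies some weights by $(p-q\Delta)/p$, so $\Delta p$ serves as the next denominator. The claim follows by induction.

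Since $k\le S-1$, each comparison of a total with the quota or with another total, including the tie-break, is a condition $p(t)\ge0$ or its negation, where $\deg p\le\delta=2^{S-1}$. Such a condition changes truth value at most $\delta$ times, since otherwise $p+\varepsilon$ would have more than $\delta$ sign changes for some small $\varepsilon>0$. Thus the comparisons with the quota, and those among elected candidates, change $O(n)$ times in all.

Now list the lowest continuing candidate for each $t$, deleting immediate repetitions. This list has no alternating subsequence $c,c',c,\dots$ of length $\delta+2$, so it is a Davenport--Schinzel sequence of order $\delta$ on $n$ symbols. Such a sequence has length at most $2n-1$ if $\delta=2$ \cite{SA}, and length $O(n\log^*n)$ for every fixed $\delta$ \cite{Sz}.
\end{proof}

\begin{prop}\label{prop-upper}
If $S=1$, then $W_t\neq W_{t+1}$ for at most $2F_{n+3}$ values of $t$, and so $R_1(n)=O(\varphi^n)$. Furthermore, $R_2^+(n)=O(2^nn)$, and $R_S(n)=O(S^nn\log^*n)$ for $S\ge3$.
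\end{prop}

\begin{proof}
Until somebody is elected, only the favorite's total depends on $t$. At each such state, then, only two candidates can be eliminated: the favorite and the lowest of the others.

First let $S=1$. A candidate with a majority is never lowest, so we may ignore the quota and eliminate until one candidate is left. At each state the favorite is eliminated exactly when $t$ is below some threshold, so the step changes at most once. If $W_t\ne W_{t+1}$, the two counts take different steps at a state which both reach. It is therefore enough to count the states which are reached for some $t$.

Consider the states reached by $i$ eliminations of a favorite and $j$ other eliminations, and put $k=n-i-j$. There are at most $\binom{i+j}{j}$ of them. In each one the first $i$ candidates on $b$ have been eliminated, so there are also at most $\binom{n-i}{j}=\binom{k+j}{j}$ of them. Put $a=\min(i,k)$. Then $2a+j\le n$, and each pair $(a,j)$ comes from at most two pairs $(i,j)$. The number of states is thus at most
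\[2\sum_{s=0}^{n}\ \sum_{2a+j=s}\binom{a+j}{j}=2\sum_{s=0}^nF_{s+1}<2F_{n+3}.\]

Now let $S\ge2$. Every switch causes one of the changes counted in Lemma \ref{lem-state}, so again we count states. Suppose $d$ candidates are eliminated before the first election. There are at most $2^d$ possibilities for this set. Give each other candidate the label $i\in\{1,\dots,S-1\}$ if she was eliminated when exactly $i$ candidates had been elected, and the label $S$ if she has not been eliminated. There are $S^{n-d}$ labelings.

It remains to specify at most $2S$ election and transfer steps, in order. At each election step, the labels and the earlier steps determine the set of continuing candidates. A candidate other than the favorite can reach the quota only if she is the highest-ranked continuing candidate on more than $V/(S+1)$ ballots of $P$, and at most $S$ candidates have this property. Each election step therefore has at most $2^{S+1}$ possibilities, and each transfer step has fewer than $S$. Hence the number of states is $O\big(\sum_d2^dS^{n-d}\big)$, which is $O(S^n)$ if $S\ge3$.

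For a positive switch, the two counts separate at a state in which the first choice of $b$ has not been eliminated. For such states the factor $2^d$ can be replaced by 1, so there are $O(2^n)$ of them when $S=2$. Lemma \ref{lem-state} now gives both bounds.
\end{proof}

For one seat this bound has the right order. In fact, the values of $t$ which produce a paradox can be chosen freely.

\begin{prop}\label{prop-single}
Let $S=1$ and $n\ge5$, fix a tie-breaking order, and let $T$ be any subset of $\{1,\dots,F_{n-1}-2\}$. There exist a profile $P$ and a complete ballot $b$ such that, for all $t\ge0$, the last choice of $b$ wins $P+tb$ if and only if $t\in T$. In particular, $R_1^-(n)=\Omega(\varphi^n)$.
\end{prop}

For example, with 13 candidates we can arrange for the paradox to occur exactly when the number of added ballots is a prime below 143.

We first need a way to prescribe vote totals. For a possibly empty ranking $\pi$ and a candidate $c$ not in $\pi$, let $\langle\pi,c\rangle$ denote one ballot ``$\pi$ followed by $c$'' minus one ballot $\pi$, where the second term is dropped if $\pi$ is empty. This signed combination never contributes to the total of any candidate but $c$. The next lemma is a version of Saari's theorem \cite{Saari} that plurality outcomes on different sets of candidates can be chosen independently. Its proof uses M\"obius inversion, as in the theory of random utility \cite{Falmagne}.

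\begin{lemma}\label{lem-offsets}
Let $\mathcal O$ be a set of candidates, and choose an integer \emph{offset} $f(E,c)$ for each $E\subset \mathcal O$ and $c\in \mathcal O\setminus E$. There exist a profile on $\mathcal O$ and numbers $\kappa_0,\kappa_1,\dots$ such that, after the elimination of any set $E$ and with no transfer steps, each $c\notin E$ has total $\kappa_{|E|}+f(E,c)$. The profile may be taken to contain as many copies of every ballot as we like.
\end{lemma}

\begin{proof}
By M\"obius inversion there are integers $\mu(U,c)$ with $f(E,c)=\sum_{U\subseteq E}\mu(U,c)$. List each set $U$ in any order. Then $\langle U,c\rangle$ gives one vote to $c$ when $U\subseteq E$ and $c\notin E$, and none otherwise. So $\sum\mu(U,c)\langle U,c\rangle$ has totals $f(E,c)$. Now add the same large number of copies of every ballot. This makes all multiplicities as large as we like, and by symmetry it adds to each total an amount depending only on $|E|$.
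\end{proof}

To motivate the construction, suppose $b$ begins $x_1\succ x_2\succ x_3\succ x_4$. As $t$ increases, we make the count open with the eliminations
\[(x_1,x_2),\quad(x_1,x_3),\quad(x_4,x_1),\quad(x_4,x_3,x_1),\quad(x_4,x_3,x_2).\]
Wherever two of these sequences first differ, the earlier one eliminates the favorite, as it must. The five sequences also eliminate five different sets, so we can decide separately what happens after each of them.

\begin{proof}[Proof of Proposition \ref{prop-single}]
Let $m=n-2$, and let $b$ be $x_1\succ\dots\succ x_m\succ Z\succ L$. The \emph{cost} of a binary word is its length plus its number of zeros. There are $F_{s+1}$ words of cost $s$. Form the binary tree whose internal nodes are the words $w$ of cost at most $m-2$, the children of $w$ being $w0$ and $w1$. It has $F_{m+1}-1$ internal nodes, and hence $N=F_{m+1}=F_{n-1}$ leaves. Number the leaves $0,\dots,N-1$ in lexicographic order.

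To a node $w$ with $i$ zeros assign the set
\begin{equation}\label{eq-E}
E(w)=\{x_1,\dots,x_i\}\cup\{x_{m+1-p}:\text{the $p$th letter of $w$ is }1\}.
\end{equation}
Every node has cost at most $m$, and a node of cost $m$ ends in 0. It follows that all indices in the second set exceed $i+1$. Thus the favorite after the elimination of $E(w)$ is $x_{i+1}$. Moreover, $E(w)$ determines $i$ and the positions of the ones, so different nodes have different sets. At an internal node, call $x_{m-|w|}$ the \emph{rival}. She is continuing and is not the favorite. Eliminating the favorite leads to $E(w0)$, and eliminating the rival leads to $E(w1)$.

Apply Lemma \ref{lem-offsets} with the following offsets, all others being 0.
\begin{itemize}
\item At an internal node $w$, let $\theta$ be the number of the first leaf which extends $w1$. The favorite has offset 0. The rival has offset $\theta$ if she would be eliminated in a tie with the favorite, and $\theta-1$ otherwise. Everyone else has offset $N$.
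\item At leaf number $r$, give offset 0 to $Z$ if $r\in T$ and to $L$ if $r\notin T$. Everyone else has offset $N$.
\item At every set containing $Z$ but not $L$, candidate $L$ has offset $N$.
\end{itemize}
As before we ignore the quota. At an internal node the favorite is eliminated if $t<\theta$, and the rival is eliminated otherwise. The count therefore reaches leaf number $\min(t,N-1)$. If $t\notin T$, then $L$ is eliminated there. If $t\in T$, then $Z$ is eliminated, and since $t<N$, candidate $L$ leads from then on and wins. Taking $T$ to consist of the numbers congruent to 2 modulo 4 gives the last assertion.
\end{proof}

The lower bound is not an artifact of ties. If the rival's offset is changed to $2\theta-1$ and the offsets $N$ to $2N$, then $t=2r$ leads to leaf $r$ however ties are broken.

With several seats the count remembers more. A ballot $y\succ A\succ c$ reaches $c$ at a reduced weight if $y$ is eliminated before $A$ is elected, and at full weight if $y$ is eliminated afterwards. The next proposition shows that this memory can be fully exploited, even by voters who put the original winners in their top $S$ places.

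\begin{prop}\label{prop-multi}
Let $S\ge2$, let $m=n-2S-1\ge3$, and let $N=\lfloor(m-1)S^{m-2}/4\rfloor$. There exist a profile $P$, a complete ballot $b$ of the form
\[C\succ A_1\succ\dots\succ A_{S-1}\succ\dots\succ L,\]
and multiples $0=t_1<t_2<\dots<t_{2N}$ of $S+1$ such that
\begin{enumerate}
\item $W_{t_r}=\{C,A_1,\dots,A_{S-1}\}$ when $r$ is odd,
\item $W_{t_r}=\{L,A_1,\dots,A_{S-1}\}$ when $r$ is even,
\item none of these $2N$ counts requires a tie-break.
\end{enumerate}
In particular, $R_S^-(n)$ and $R_S^+(n)$ are $\Omega(S^nn)$.
\end{prop}

Our plan is to start from a profile in which almost every elimination is a tie, and to perturb it so that the rising quota settles the ties as we wish. Call the candidates other than $A_1,\dots,A_{S-1}$ \emph{ordinary}. Fix an ordering of them, and let $\alpha(c)$ be the position of $c$ in it.

An \emph{ideal count} is a count in which multiplicities may be nonnegative rational numbers, the quota is the unrounded fraction $1/(S+1)$ of the votes, and ties are broken as we please. It is \emph{regular} if it has the following properties.
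\begin{itemize}
\item The candidates $A_1,\dots,A_{S-1}$ are elected by quota, one at a time and in this order, and none of them ever holds an added ballot.
\item No ordinary candidate reaches the quota, and no total ever equals it.
\item Ties for elimination involve only ordinary candidates and occur only after $A_1$ is elected.
\end{itemize}
Consider an elimination step of a regular count at which $A_1,\dots,A_k$ have been elected, where $k\ge1$. Its state amounts to a \emph{chain} $(E_0\subseteq\dots\subseteq E_k)$, where $E_{i-1}$ is the set eliminated before the election of $A_i$ and $E_k$ is the set eliminated so far. We say that the count \emph{uses} this chain.

\begin{lemma}\label{lem-ties}
Suppose no ballot of $P$ ranks anyone after an $A_i$. Let $0<\tau_1<\tau_2<\cdots$ be finitely many rational numbers, and let $\Gamma_r$ be a regular ideal count of $P+\tau_rb$. Assume that
\begin{enumerate}
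\item[(a)] two chains used by these counts have the same length whenever they have the same last set, and
\item[(b)] if $r<r'$, and $\Gamma_r$ and $\Gamma_{r'}$ eliminate $c$ and $c'$ respectively at the same chain, then $\alpha(c)\le\alpha(c')$.
\end{enumerate}
Then there exist a profile $P'$ with integer multiplicities and multiples $t_1<t_2<\cdots$ of $S+1$ such that the STV count of $P'+t_rb$ takes the same steps as $\Gamma_r$, without tie-breaks.
\end{lemma}

\begin{proof}
Let $g_i$ be the quota divided by the total of $A_i$ when she is elected, so that her transfer multiplies weights by $1-g_i$. In the counts $\Gamma_r$, the total of $A_1$ at her election depends only on $E_0$. Among the counts which use a given chain, $g_1$ is therefore strictly increasing in $r$.

\emph{Step 1: choosing lines.} Let $\sigma$ be a used chain, and let $c_1,\dots,c_p$ be the candidates eliminated at $\sigma$ in the various counts, in increasing order. By (b) there are rational numbers $0=\gamma_0<\gamma_1<\dots<\gamma_p=1$ such that $\gamma_{j-1}<g_1<\gamma_j$ in every count which eliminates $c_j$ at $\sigma$. Define slopes by
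\[\beta(\sigma,c_1)=0,\qquad\beta(\sigma,c_{j+1})=\beta(\sigma,c_j)-\frac{\alpha(c_{j+1})-\alpha(c_j)}{\gamma_j},\]
and give every other continuing ordinary candidate a large positive integer slope. Consider the lines
\begin{equation}\label{eq-line}
\alpha(c)+\beta(\sigma,c)\,g_1.
\end{equation}
The line of $c_{j+1}$ minus that of $c_j$ is a positive multiple of $\gamma_j-g_1$. So in every count which uses $\sigma$, the candidate eliminated there is the unique minimizer of \eqref{eq-line}.

\emph{Step 2: realizing the lines.} Once the steps of a count and the numbers $g_i$ are given, the totals are linear in the multiplicities, so we may work with signed combinations of ballots. Let $c$ be ordinary, and let $U=(U_0\subseteq\dots\subseteq U_k)$ be any chain of sets of ordinary candidates which avoids $c$. For $I\subseteq\{1,\dots,k\}$, let $\pi_I$ be the ranking
\[U_0\succ A_1\succ U_1\setminus U_0\succ A_2\succ\dots\succ A_k\succ U_k\setminus U_{k-1}\]
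with each $A_i$, $i\notin I$, deleted, and with each set listed in increasing order. Put
\[G(U,c)=\sum_I(-1)^{|I|}\langle\pi_I,c\rangle.\]

We evaluate $G(U,c)$ at a used chain $E=(E_0,\dots,E_j)$ with $c\notin E_j$. Let $\ell=\min(j,k)$, and write $[\,\cdot\,]$ for the indicator of a statement. The combination $\langle\pi_I,c\rangle$ contributes to $c$ only if $U_k\subseteq E_j$ and $I\subseteq\{1,\dots,\ell\}$. In that case the ballot went through the transfer of $A_i$, for $i\in I$, exactly when $U_{i-1}\subseteq E_{i-1}$. Its weight is thus $\prod_{i\in I}(1-g_i[U_{i-1}\subseteq E_{i-1}])$. Summing over $I$, we find that $G(U,c)$ contributes
\[[U_k\subseteq E_j]\prod_{i=1}^{\ell}g_i[U_{i-1}\subseteq E_{i-1}]=g_1\cdots g_\ell\,[U\le\widehat E].\]
Here $\widehat E=(E_0,\dots,E_{\ell-1},E_j,\dots,E_j)$ has $k+1$ entries, and $\le$ is entrywise inclusion.

Let $\mu$ be the M\"obius function of the poset of chains with $k+1$ entries which avoid $c$. For a used chain $\sigma$ in this poset, the combination
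\[\sum_{U\ge\sigma}\mu(\sigma,U)\,G(U,c)\]
contributes $g_1\cdots g_\ell\,[\widehat E=\sigma]$. If $\widehat E=\sigma$, then $E$ and $\sigma$ have the same last set, so $j=k$ by (a), and $E=\sigma$. This combination therefore gives $g_1\cdots g_k$ to $c$ at $\sigma$, and contributes nothing else at any used chain.

Now repeat the construction with $A_1$ and the first entry of every chain left out. This produces a combination which gives $g_2\cdots g_k$ to $c$ at every used chain agreeing with $\sigma$ after the first entry, and contributes nothing else at any used chain. Take $\beta(\sigma,c)$ times each combination of the first kind, and $\alpha(c)$ times each distinct combination of the second kind. The sum $G$ gives each continuing ordinary candidate $c$, at each used chain $\sigma$, exactly $g_2\cdots g_k$ times \eqref{eq-line}.

\emph{Step 3: forming a profile.} Multiply $G$ by a positive integer to clear denominators, and add equally many copies of every ballot to obtain a profile $P_0$ with nonnegative multiplicities. By symmetry these copies contribute equally to all continuing ordinary candidates. Let $P'=\nu P+P_0$ and $t_r=\nu\tau_r$, where $\nu$ is a large integer such that $\nu P$ is integral and $S+1$ divides every $t_r$.

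Carry out the steps of $\Gamma_r$ on $P'+t_rb$, using the true quota. Any ballot of $\nu P+t_rb$ which goes through a transfer step is discarded, so these ballots contribute exactly $\nu$ times the totals in $\Gamma_r$. The contribution of $P_0$ is bounded. As $\nu\to\infty$, the totals and the quota divided by $\nu$ thus tend to their values in $\Gamma_r$, and so do the $g_i$. For large $\nu$, every strict comparison in $\Gamma_r$ is preserved. The candidates who were tied for elimination are now ordered by \eqref{eq-line}, and by Step 1 the intended one is strictly lowest. Hence the STV count does take these steps.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-multi}]
The ordinary candidates, in order, are
\[y_1,\dots,y_m,\ M_1,\dots,M_{S-1},\ Z,\ L,\ C.\]
Start from the profile in Table \ref{tab-skeleton}, which has $2n(S+1)$ voters, and add $\tau$ copies of $b$ with $0<\tau<1$. The ideal quota lies strictly between $2n$ and $2n+1$. So $A_1$ is elected at once, and $A_{i+1}$ is elected as soon as $M_i$ is eliminated, for $i\le S-2$.

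\begin{table}[htb]
\centering
\begin{tabular}{l|c}
Ballot & Num. Voters\\
\hline
$A_1$ & $4n+3S-5$\\
$A_i$ for $2\le i\le S-1$ & $2n-1$ each\\
$C$ & 3\\
$M_i\succ A_{i+1}$ for $1\le i\le S-2$ & 2 each\\
$Z\succ L$ & 2\\
bullet votes for $y_1,\dots,y_m$, $M_{S-1}$, $L$ & 2 each
\end{tabular}
\caption{The profile which is perturbed in the proof of Proposition \ref{prop-multi}.}
\label{tab-skeleton}
\end{table}

While $Z$ and $L$ are continuing, all continuing ordinary candidates except $C$ are tied for last with 2 votes, so we may eliminate them in any order. Choose a partition of $\{y_1,\dots,y_m\}$ into possibly empty sets $Y_1,\dots,Y_S$ with $|Y_S|$ even, and choose $y\in Y_S$. The corresponding \emph{script} is the order of elimination
\[Y_1,\ M_1,\ Y_2,\ M_2,\ \dots,\ Y_{S-1},\ M_{S-1},\ y,\ X.\]
Each $Y_i$ is listed in increasing order, and $X$ is $L$ or $Z$ according as the sum of the indices in $Y_S\setminus\{y\}$ is even or odd. Break all later ties by $\alpha$. If $X=L$, then $C$ takes the last seat with $3+\tau$ votes. If $X=Z$, then $L$ has 4 votes and takes the last seat. List the scripts lexicographically, and assign them increasing rational values of $\tau$ in $(0,1)$. This gives regular ideal counts.

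We check the hypotheses of Lemma \ref{lem-ties}. Condition (a) holds because, at an elimination step, the number of candidates elected is one more than the number of $M_1,\dots,M_{S-2}$ eliminated. For (b), note that the chain shows whether $y$ has already been eliminated. Indeed, this is so exactly when $M_{S-1}$ is gone and either an odd number of the $y_j$ remain or one of $Z$, $L$ is gone. Before $y$ is gone, the chain determines the whole order of elimination so far, and (b) follows from the lexicographic order. Afterwards the chain determines the next elimination, and (b) holds with equality.

Finally we count alternations. The scripts of one partition are consecutive in the list. If $y_j$ and $y_{j+1}$ both lie in $Y_S$, their two scripts are adjacent and have different winners. For each of the $m-1$ values of $j$, the number of such partitions with $|Y_S|$ even is
\[\tfrac12\big(S^{m-2}+(S-2)^{m-2}\big)\ge\tfrac12S^{m-2}.\]
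The last seat therefore changes hands at least $2N$ times along the list, and we can select $2N$ counts in which it goes to $C,L,C,L,\dots$. Apply Lemma \ref{lem-ties}, and include the added ballots of the first selected count in the original profile. Each passage from $C$ to $L$ contains a negative switch and a positive switch.
\end{proof}

\section{Examples That Never Settle}\label{sec-never}

Since there are finitely many states, Lemma \ref{lem-state} shows that every multiwinner election has finitely many switches for a given $b$. The sequence $W_0,W_1,\dots$ is thus eventually periodic, with period dividing $S+1$. One might expect more, namely that a large enough bloc of identical voters fixes the outcome for good. This is false.

\begin{example}\label{ex-never}
Let $S=3$, let $P$ be the 35-voter profile in Table \ref{tab-never}, and let $b$ be $A\succ B$.

\begin{table}[htb]
\centering
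\begin{tabular}{l|c|c|c|c}
Num. Voters & 12 & 6 & 6 & 11\\
\hline
1st choice & $A$ & $B$ & $C$ & $D$\\
2nd choice & $C$ & $D$ & &
\end{tabular}
\caption{A profile whose winner set never settles as ballots $A\succ B$ are added.}
\label{tab-never}
\end{table}

Write $4q=t+e$. Then $e\in\{36,37,38,39\}$, and $e=36$ exactly when 4 divides $t$. Let $t\ge2153$. Candidate $A$ is elected first and $B$ second. Their transfers multiply weights by $1-g_1$ and $1-g_2$, where
\[g_1=\frac{q}{12+t},\qquad g_2=\frac{q}{6+t(1-g_1)}.\]
Now $C$ has $18-12g_1$ votes and $D$ has $17-6g_2$. The lead of $C$ over $D$ is
\[\frac{(36-e)t^2+3(e^2-28e+384)t+3456}{(t+12)\big(3t^2+(72-e)t+288\big)}.\]
For $e=36$ the numerator is $2016t+3456>0$. For the other three values it is
\[-t^2+2151t+3456,\qquad-2t^2+2292t+3456,\qquad-3t^2+2439t+3456,\]
all of which are negative. Thus, for every $t\ge2153$, the last seat goes to $C$ if $t$ is divisible by 4 and to $D$ otherwise, with no ties. The margin tends to zero, so exact arithmetic is essential here.
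\end{example}

The example uses as few seats as possible, and as short an added ballot as possible.

\begin{prop}\label{prop-never}
The winner set $W_t$ is eventually constant if $b$ is a bullet vote or ranks at least $S$ candidates, and hence whenever $S\le2$. For every $S\ge3$ there exist a profile with $S+1$ candidates and a ballot ranking two of them for which $W_t$ is not eventually constant.
\end{prop}

\begin{proof}
For large $t$ we have $q>V$, so only the holder of the added ballots can reach the quota. Each transfer reduces the combined weight of these ballots by at most $q$, and $t\ge Sq$ for large $t$. So if $b$ ranks at least $S$ candidates, its first $S$ choices are elected.

Suppose $S\ge2$ and $b$ is a bullet vote for a candidate with $a$ first-place votes in $P$. For large $t$ she is elected first and nobody else reaches the quota. The rest of the count depends only on the signs of finitely many affine functions of $g=q/(a+t)$. Since $g$ tends to $1/(S+1)$ strictly from above, these signs are eventually constant.

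Example \ref{ex-never} covers $S=3$. For $S\ge4$ put $s=S+1$, take a large integer $k$, and let
\[x=s(sk+1),\qquad y=S^2k,\qquad e_0=s\big(Sk^2+(2S+1)k+1\big).\]
Let $P$ have $x$ ballots $A\succ C$, $y$ ballots $B\succ D$, and $S(2k+1)$ bullet votes for $D$. Bring $V$ up to $e_0-2$ with bullet votes shared as evenly as possible among $S-3$ further candidates. Since $e_0$ is quadratic in $k$, each of these has more votes than $C$ or $D$ can ever hold. Let $b$ be $A\succ B$. For large $t$, the count elects $A$, elects $B$, eliminates the lower of $C$ and $D$, and stops.

Write $sq=t+e$, where $e$ runs periodically through $V+1,\dots,V+s$. Then
\begin{align*}
g_1&=\frac{q}{x+t}=\frac1s+\frac{e-x}{st}+o(1/t),\\
g_2&=\frac{q}{y+t(1-g_1)}=\frac1S+\frac{se-sy-x}{S^2t}+o(1/t).
\end{align*}
Substituting, the lead of $C$ over $D$ is
\[x(1-g_1)-S(2k+1)-y(1-g_2)=\frac{e_0-e}{t}+o(1/t).\]
It is eventually positive when $e=V+1$ and eventually negative when $e=V+3$.
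\end{proof}

\section{Conclusion}

The numbers of added ballots which cause an involvement paradox need not form a range. In the worst case the paradox recurs exponentially often, and the base of the exponential is $\varphi,2,3,4,\dots$ for $1,2,3,4,\dots$ seats. With three or more seats the outcome need not settle at all.

The proofs also say something about bullet votes, which were the search tool in \cite{M}. With one seat, bullet votes for a given candidate change the winner at most $n-1$ times, because at most $n-1$ states are reached with that candidate continuing. With two or more seats they already produce the behavior in Proposition \ref{prop-multi}, where the lower rankings on $b$ play no role.

We have not determined whether the factor $\log^*n$ can be removed for $S\ge3$. We have also made no attempt to economize on voters, and we make no claim about real elections. It would be interesting to know how often a paradox disappears and returns in the Scottish data.

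\section{Appendix}

We complete Table \ref{tab-main} by proving the following.

\begin{prop}\label{prop-two}
Both $R_2(n)$ and $R_2^-(n)$ are $\Theta(2^nn\log n)$.
\end{prop}

\subsection{The upper bound for two seats}
Fix $P$, $b$, and a residue class modulo 3. By Lemma \ref{lem-state} it suffices to show that the counts for $t$ in this class reach $O(2^n\log n)$ states.

Record the eliminations before the first election by a binary word, writing 0 for the favorite and 1 for the lowest of the others. Let $\mathcal T$ be the set of all such words and their prefixes. Then $|\mathcal T|<2^n$, and this bounds the number of states in which nobody has been elected. Every other state follows the election of a single candidate at some $w\in\mathcal T$. She is the favorite or the highest of the others, and each of these two elections is followed by at most $1+2^{n-|w|-1}$ states. The words without a 0 and the words with $|w|>n-6$ therefore account for $O(2^n)$ states.

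Let $w$ be any other word of $\mathcal T$. Let $j\ge1$ be least with $w0^j\notin\mathcal T$, and put $z(w)=w0^j$. We claim that elections at $w$ are followed by at most
\begin{equation}\label{eq-after}
2\big(j+2^{n-|z(w)|}\big)
\end{equation}
states. This is clear if $j=1$. So let $j\ge2$, choose $t'$ in the class whose count follows $w0^{j-1}$, and let $t$ in the class have an election of a single candidate $A$ at $w$.

First, $A$ is not the favorite. Since $w$ contains a 0, a holder of the $t$ added ballots was lowest among at least six candidates, so $t\le(V+t)/6$. If the favorite at $w$ holds $u$ ballots of $P$, her elimination in the count for $t'$ gives $u+t'\le(V+t')/6$, so $u\le V/6$. Hence $u+t\le(V+t)/3$, which is below the quota.

Thus $A$ has the same total $a$ at $w$ in both counts, and $q(t)\le a<q(t')$. In particular $t<t'$ and $q(t')-q(t)=(t'-t)/3$. We show by induction that, unless it stops, the count for $t$ now makes the same $j-1$ eliminations as the count for $t'$.

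Suppose both have made the first $i<j-1$ of them. In the count for $t'$, candidate $A$ has a total $a'<q(t')$. She is not the favorite, since $a+t'\ge q(t)+t'\ge q(t')$. In the count for $t$, these $a'$ ballots have combined weight at most $a'-q(t)<(t'-t)/3$, and every other ballot of $P$ has the same holder and weight as for $t'$. So in passing from $t'$ to $t$, the favorite loses $t'-t$ votes and gains less than $(t'-t)/3$, while no other continuing candidate loses anything. The favorite is therefore again lowest, which completes the induction. After these eliminations $n-|z(w)|$ candidates are continuing, and \eqref{eq-after} follows.

It remains to sum \eqref{eq-after} over $w$. Since $j\le n-|w|$, the terms $j$ sum to at most $\sum_{d\le n}2^d(n-d)=O(2^n)$. Each word $z=z(w)$ lies outside $\mathcal T$ while its proper prefixes lie inside. So none of these words is a proper prefix of another, and the distinct ones satisfy $\sum_z2^{-|z|}\le1$. Each $z$ comes from at most $\rho(z)$ words $w$, where $\rho(z)$ is its number of trailing zeros. Among the words of any one length, a fraction of at most $n^{-2}$ have $\rho>2\log_2n$. Since $1\le\rho(z)\le|z|\le n$,
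\[\sum_w2^{-|z(w)|}\le\sum_z\rho(z)2^{-|z|}\le2\log_2n+n\cdot n\cdot n^{-2}.\]
This gives $O(2^n\log n)$ states. \qed

\subsection{The lower bound for two seats}
We combine the two constructions of Section \ref{sec-worst}, letting the first election take place at any of about $\log n$ points along a run of zeros. Let $n$ be large and put $m=n-5$. The ordinary candidates, in order, are $x_1,\dots,x_m,M_0,M_1,Z,L$. Let $b$ be
\[x_1\succ\dots\succ x_m\succ M_0\succ M_1\succ Z\succ A_1\succ L.\]

Put $D=\lfloor m/2\rfloor$ and $\ell=\lfloor\frac12\log_2D\rfloor$. Every word of length at most $D$ is a node of the tree in the proof of Proposition \ref{prop-single}, so it has a set $E(w)$ as in \eqref{eq-E}. For these words, the first part of \eqref{eq-E} uses indices at most $D$ and the second uses indices above $D$. Hence $E(w)\subseteq E(u)$ implies that $|w|\le|u|$ and that $u$ has a 1 wherever $w$ does. In the lexicographic order, with prefixes first, it follows that
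\begin{equation}\label{eq-lex}
E(w)\subseteq E(u)\quad\text{implies}\quad w\le u.
\end{equation}

Call a word \emph{final} if it has length at most $D$ and contains the block $0^\ell$ exactly once, at its end. The sum of $2^{-|z|}$ over final words is the probability that a random word of length $D$ contains $0^\ell$. So for large $n$,
\begin{equation}\label{eq-kraft}
\sum_{z\text{ final}}2^{-|z|}\ge1-(1-2^{-\ell})^{\lfloor D/\ell\rfloor}\ge\tfrac12.
\end{equation}
The \emph{exits} of a final word are the $\ell$ words obtained by deleting between 1 and $\ell$ of its trailing zeros. They are its $\ell$ immediate predecessors in the lexicographic order, and different final words have different exits. List all exits as $w_1<w_2<\cdots$, and let $z_r$ be the final word of $w_r$. Then $z_1\le z_2\le\cdots$. Let $J_r$ be the open interval $(4^r,3\cdot4^r)$.

For each proper prefix $u$ of a final word, choose an integer $\theta_u\ge0$ which lies above $J_r$ whenever $z_r$ extends $u0$, and below $J_r$ whenever $z_r$ extends $u1$. Let $H$ be an integer above all $\theta_u$ and all $J_r$. We build a profile in four stages.

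\begin{enumerate}
\item Apply Lemma \ref{lem-offsets} to the ordinary candidates. At each proper prefix $u$ of a final word, the favorite has offset 0, the rival has offset $\theta_u$, and the others have offset $H$. At each final word, $M_0$ has offset 0 and the others have offset $H$. All remaining offsets are 0.
\item For each $r$, append $A_1$ to $4^r$ ballots which rank exactly the set $E(w_r)$. If $w_r$ is empty, add $4^r$ bullet votes for $A_1$ instead. This changes no ordinary candidate's total.
\item For a large $K>H$, add $K$ ballots $Z\succ L$ and $K$ bullet votes for each ordinary candidate other than $Z$.
\item If there are now $2Q$ voters, add $Q$ bullet votes for $A_1$.
\end{enumerate}
We have $Q\ge(n-1)K/2$. So for large $K$, and fewer than $H$ added ballots, every ordinary candidate's total stays below $Q$.

Add $\tau\in J_r$ copies of $b$. The ideal quota is $Q+\tau/3$. By the choice of offsets, the count follows the word $z_r$ and then eliminates $M_0$, all without ties. Until $A_1$ is elected, her total at a word $u$ is $Q$ plus the sum of $4^i$ over all $i$ with $E(w_i)\subseteq E(u)$. At a proper prefix of $w_r$ only indices $i<r$ occur, by \eqref{eq-lex}, so this sum is less than $4^r/3<\tau/3$. At $w_r$ it is at least $4^r>\tau/3$. Thus $A_1$ is elected exactly at $w_r$, and her ballots are discarded.

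Once $M_0$ is gone, the continuing ordinary candidates are all tied, except for the favorite, who has $\tau$ more votes. Run the scripts from the proof of Proposition \ref{prop-multi} with $S=2$, taking as the candidates $y_j$ the $m_r=m-|z_r|-1$ continuing $x_i$ other than the favorite. Assign the scripts increasing rational values of $\tau$ in $J_r$, in lexicographic order. Since $K>\tau$, candidate $L$ wins exactly when the script ends with $Z$.

All these counts are regular, and condition (a) of Lemma \ref{lem-ties} is automatic when $S=2$. Counts belonging to different $r$ share no chain, because their sets $E_0=E(w_r)$ differ. Counts belonging to the same $r$ agree until $M_0$ is eliminated, and afterwards they satisfy (b) as in the proof of Proposition \ref{prop-multi}. So Lemma \ref{lem-ties} applies. Since $m_r\ge m/2-1$, the number of times that $L$ gains or loses the seat along the resulting elections is at least
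\[\sum_r(m_r-1)2^{m_r-3}\ge\ell\Big(\frac m2-2\Big)2^{m-4}\sum_{z\text{ final}}2^{-|z|}.\]
By \eqref{eq-kraft} this is $\Omega(2^nn\log n)$. Gains and losses alternate, and each gain contains a negative switch. \qed

\end{document}
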